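# APPROXIMATION OF DYNAMICAL SYSTEMS BY THE KURAMOTO MODEL WITH THREE HIDDEN OSCILLATORS

Claude

*Autonomous unpublished manuscript*

## Abstract

In an oscillator-based analog computer, every state variable is a physical device. The autonomous Kuramoto model was recently shown to approximate any finite-time flow on the $n$-torus, but with no bound on the number of hidden oscillators, and with hidden initial phases computed from the input. We prove that three hidden oscillators, all started at phase zero, suffice for every dimension, target, horizon and accuracy. The target may depend on time, and the network has at most $3n+5$ couplings. We also prove that one hidden oscillator is insufficient in every dimension, so the optimal number is two or three. For any smooth periodic coupling function with a nonzero first harmonic, the number of hidden oscillators is bounded in terms of that function alone.

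## 1 Introduction

An analog computer is programmed by setting the parameters of a differential equation that its hardware already obeys. For coupled oscillators this equation is often the Kuramoto model. Experiments indicate that its expressivity is limited, and that hidden oscillators and time-varying parameters both help (Wang & Achour, 2026).

Anonymous (2026) proved that hidden oscillators alone make the model universal: the first $n$ phases of a large enough autonomous network can follow any $C^1$ flow on $\mathbb T^n$ for a finite time. Their network expands the target field in $m$ features and uses $n+2m+6mn$ oscillators. The theorem gives no bound on $m$, and its authors list the number of oscillators as an unresolved issue. The hidden phases must also be prepared as functions of the initial condition. How many hidden oscillators does universality require?

We show that the answer is at most three. Instead of storing the target in many features at once, the network reads it out over time from the digits of one large amplitude. Our contributions are as follows.

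- ▷ We prove that $n+3$ oscillators approximate every finite-time flow on $\mathbb T^n$, including flows of time-dependent fields. The hidden initial state is always $(0,0,0)$.
- ▷ We prove that $n+1$ oscillators are not universal for any $n$, even with an arbitrary continuous initialization map. The upper bound is therefore within one oscillator of optimal.
- ▷ We extend the upper bound to smooth periodic coupling functions, with a hidden size independent of the dimension, the target and the accuracy.

## 2 Background and Related Work

With $\mathbb T=\mathbb R/2\pi\mathbb Z$, the *Kuramoto model* (Kuramoto, 1975) on $\mathbb T^N$ is

$$\dot s_a=\omega_a+\sum_{b=1}^N C_{ab}\sin(s_b-s_a),\qquad a=1,\dots,N. \tag{2.1}$$

As in Anonymous (2026), the frequencies and couplings are arbitrary real numbers, and $C$ need not be symmetric.

### 2.1 Related Work on Oscillator and Fixed-Size Universality

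Table 1 compares the nearest results by the size of their hidden state.

**Table 1: Hidden size in universality theorems.**

| Work | Architecture and target | Hidden size | Distinction from this work |
|---|---|---|---|
| Funahashi & Nakamura (1993) | Continuous-time RNN; finite-time flows | No fixed bound | General affine mixing and activations |
| Anonymous (2026) | Autonomous Kuramoto network; finite-time flows | No fixed bound | Hidden initial state depends on the input |
| Bournez & Pouly (2020) | Polynomial ODE; one function of time on $\mathbb R$ | Fixed, estimated above 300 | Designed equation; one trajectory |
| Abadie et al. (2026) | ReLU RNN; one function on $[-1,1]$ | At most 5320 | Discrete time; accuracy grows with runtime |
| This work | Autonomous Kuramoto network; finite-time flows | 3 | Hidden initial state is zero |

**Universality with oscillators.** Lanthaler et al. (2023) and Chiba et al. (2024) treat forced oscillator systems with a fitted readout. The closest work to ours is Anonymous (2026), whose formulation we adopt. We also use their device of producing a phase lag with a chain of oscillators, but only in Section 4.3.

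**Fixed-size approximation.** Families with finitely many parameters can be dense in a function space, as Boshernitzan (1986) showed for solutions of algebraic differential equations. Maiorov & Pinkus (1999) and Yarotsky (2021) obtained fixed-size neural networks by choosing special activations. We take from this literature the idea of encoding many values in one number through a winding on a torus. In our setting the nonlinearity is prescribed, and one network must serve all initial conditions.

**Control of flows and passage through resonance.** Agrachev & Sarychev (2022) approximate diffeomorphisms of $\mathbb T^n$ by external controls whose vector fields generate a dense Lie algebra. We follow their method, for different fields, and then generate the controls inside the autonomous network. The generator uses the classical fact that a passage through resonance produces a phase-dependent jump (Neishtadt, 2014). The second-order terms that we must control are of the kind studied by Kurzweil & Jarník (1987).

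## 3 The Kuramoto Model Is Universal with Three Hidden Oscillators

Split the state as $s=(v,h)$, with visible part $v\in\mathbb T^n$ and hidden part $h\in\mathbb T^{N-n}$.

**Theorem 3.1 (Three hidden oscillators suffice).** *Let $n\ge1$ and $t_1,\zeta>0$. Let $F:[0,t_1]\times\mathbb T^n\to\mathbb R^n$ be continuous and Lipschitz in its second argument, uniformly in the first. There is a Kuramoto network (2.1) with $N=n+3$ and at most $3n+5$ nonzero couplings such that, for every $x_0\in\mathbb T^n$, its solution from $v(0)=x_0$, $h(0)=(0,0,0)$ satisfies*

$$\max_{t\in[0,t_1]}|v(t)-x(t)|<\zeta, \tag{3.1}$$

*where $\dot x=F(t,x)$ and $x(0)=x_0$.*

This contains the main theorem of Anonymous (2026), with $N=n+3$ and a constant initialization map. The lower bound holds even under their more permissive rules.

**Theorem 3.2 (One hidden oscillator does not suffice).** *For every $n\ge1$ there are a trigonometric polynomial $F:\mathbb T^n\to\mathbb R^n$ and $t_1,\zeta>0$ with the following property. No network (2.1) with $N\le n+1$, started from $v(0)=x_0$ and $h(0)=\mathcal I(x_0)$ with $\mathcal I$ continuous, satisfies (3.1) for all $x_0$.*

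## 4 Proof of Universality

We introduce a *chirped cluster* (CC) model and realize it with three tightly clustered oscillators. The common phase of the cluster spins rapidly and periodically reverses direction. Its effect on the visible state averages out except at the reversals, each of which delivers a small kick. One amplitude determines the directions of all the kicks, so the cluster can imitate a prescribed control. A Lie bracket computation shows that such controls can follow any flow. Full proofs are in Appendix B.

### 4.1 The CC Model

Primes denote derivatives with respect to a rescaled time $\tau$. For $\mu\in[0,1]$, put

$$\varphi(\tau)=e^{\mu\tau}(\cos\tau-\mu\sin\tau),\qquad q=e^{\pi\mu},\qquad \tau_0=-\tfrac\pi2-\arctan\mu .$$

Then $\varphi'(\tau)=-(1+\mu^2)e^{\mu\tau}\sin\tau$, $\varphi(\tau+\pi)=-q\varphi(\tau)$ and $\varphi(\tau_0)=0$. Given $A\ge1$ and $\lambda>0$, the CC model is

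$$v_j'=\lambda j\big[\sin(\psi-v_j)+A^{-1}\chi\cos(\psi-v_j)\big],\qquad j=1,\dots,n, \tag{4.1}$$

$$\psi'=\nu,\qquad \nu'=2\mu\nu-(1+\mu^2)\chi,\qquad \chi'=\nu-f,\qquad f:=\lambda\sum_{j=1}^n j\sin(\psi-v_j). \tag{4.2}$$

It starts at $\tau_0$ from $v=x_0$, $\psi=\chi=0$ and $\nu=\nu_0:=A\varphi'(\tau_0)$. Without the feedback $f$, we would have $\psi=\chi=A\varphi$. This phase reverses direction at $\tau=k\pi$, where it equals $A(-q)^k$.

#### 4.1.1 The CC Model Maps to the Kuramoto Model

For $\eta>0$, consider

$$\begin{aligned}
v_j'&=\lambda j\Big[\sin(h_1-v_j)+\frac{\sin(h_3-v_j)-\sin(h_1-v_j)}{\eta A}\Big],\\
h_1'&=\nu_0+\eta^{-1}\sin(h_2-h_1),\\
h_2'&=(1+2\mu\eta)\big[\nu_0-\eta^{-1}\sin(h_1-h_2)\big]-(1+\mu^2)\big[\sin(h_3-h_2)-\sin(h_1-h_2)\big],\\
h_3'&=(1+\eta)\Big[\nu_0+\frac{\sin(h_2-h_3)-\sin(h_1-h_3)}{\eta}\Big]+\eta\lambda\sum_j j\sin(v_j-h_3).
\end{aligned} \tag{4.3}$$

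This has the form (2.1), with $n+3$ oscillators and at most $3n+5$ nonzero couplings.

**Lemma 4.1 (Three oscillators realize the CC model).** *Fix $\mu,A,\lambda$, and start (4.3) from $v(\tau_0)=x_0$, $h(\tau_0)=0$. As $\eta\to0$, its visible trajectory converges to that of the CC model, uniformly in $x_0$ and on bounded time intervals.*

*Proof Sketch.* The two small phase differences carry $\nu$ and $\chi$, and the sine is linear up to third order. See Appendix B.1.

### 4.2 Proving the CC Model Is Universal with Kicks

#### 4.2.1 Each Reversal Produces a Kick

The interval $J=[\tau_0,\tau_0+\pi]$ contains one reversal, at $0$.

**Lemma 4.2 (Kick formula).** *Let $\mathcal V(\theta,s,Z)=\sum_{m\ne0}\mathcal V_m(s,Z)e^{im\theta}$ be a smooth map $\mathbb T\times J\times\mathbb R^d\to\mathbb R^d$, bounded together with each derivative. Let $B\in\mathbb R$ with $|B|\ge4$, let $0<\kappa\le1$, and put $\rho=\kappa+\kappa^2\log|B|$. The solution of*

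$$Z'=\kappa|B|^{1/2}\,\mathcal V(B\varphi(s),s,Z),\qquad Z(\tau_0)=Z_*,$$

*satisfies $\sup_J|Z-Z_*|=O(\rho)$ and*

$$Z(\tau_0+\pi)=Z_*+\kappa\sqrt{\frac{2\pi}{1+\mu^2}}\sum_{m\ne0}\frac{e^{i(mB-\operatorname{sgn}(mB)\pi/4)}}{|m|^{1/2}}\,\mathcal V_m(0,Z_*)+O\big(\rho^2+\kappa|B|^{-1/2}\big).$$

*The constants depend only on $d$ and on bounds for finitely many derivatives of $\mathcal V$. If $\mathcal V=\operatorname{Im}(e^{i\theta}V)$, the sum equals $\operatorname{Im}\big(e^{i(B-\operatorname{sgn}(B)\pi/4)}V(0,Z_*)\big)$.*

*Proof Sketch.* The main term comes from stationary phase. There is also a second-order drift of size $\kappa^2\log|B|$, which would be too large to sum over all reversals. It has opposite signs before and after the reversal, and cancels to leading order. See Appendix B.2.

#### 4.2.2 One Amplitude Sets All the Kicks

**Lemma 4.3 (Phase encoding).** *Let $K\ge1$ and $M\ge2$ be integers, and let $q=1+1/M$. For any $\theta_0,\dots,\theta_{K-1}\in\mathbb T$ there is $A\in[2\pi M^K,4\pi M^K]$ such that $A(-q)^k$ is within $\pi/M$ of $\theta_k$ modulo $2\pi$ for every $k<K$.*

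*Proof Sketch.* Each base-$M$ digit of $A/2\pi$ sets one phase without disturbing the earlier ones. See Appendix B.3.

#### 4.2.3 The Kick Fields Generate Every Trigonometric Field

The feedback shifts the phase of $\psi$ at later reversals. Call this shift $p$ at even reversals and $r$ at odd ones; Appendix B.6 gives the exact coordinates. The even and odd kicks act on $z=(v,p,r)$ through the complex vector fields

$$E_0=\sum_j j\,e^{i(p-v_j)}\big[(1+i)\partial_{v_j}+2\partial_r\big],\qquad E_1=\sum_j j\,e^{i(r-v_j)}\big[(1-i)\partial_{v_j}+2\partial_p\big]. \tag{4.4}$$

**Lemma 4.4 (Generated Lie algebra).** *The real Lie algebra generated by the real and imaginary parts of $E_0$ and $E_1$ contains $\sum_jP_j(v_1-p,\dots,v_n-p)\,\partial_{v_j}$ for all real trigonometric polynomials $P_1,\dots,P_n$.*

*Proof Sketch.* The distinct weights $j$ separate the summands in (4.4). Five brackets then give all directions at the lowest frequencies, and induction gives the rest. See Appendix B.4.

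#### 4.2.4 From Kicks to Trajectory Approximation

For a piecewise constant control $u=(u_0,u_1):[0,t_1]\to\mathbb C^2$, let $\bar z=(\bar v,\bar p,\bar r)$ solve

$$\dot z=\operatorname{Im}\big(u_0(t)E_0(z)+u_1(t)E_1(z)\big),\qquad z(0)=(x_0,0,0). \tag{4.5}$$

**Lemma 4.5 (Controls follow any target).** *For $F$ as in Theorem 3.1 and any $\epsilon>0$, some piecewise constant $u$ gives $|\bar v(t)-x(t)|<\epsilon$ for all $t\in[0,t_1]$ and all $x_0$.*

**Proposition 4.1 (The CC model follows any control).** *Fix a piecewise constant $u$. For every sufficiently large multiple $K$ of $4$ there are $\mu,\lambda$ and $A\le4\pi K^{2K}$ such that the CC model satisfies*

$$\sup_{x_0}\max_{t\in[0,t_1]}\big|v(\tau_0+\pi Kt/t_1)-\bar v(t)\big|=O\big(K^{-1}\log^2K\big).$$

*Proof Sketch.* Use $K$ kicks of size $\kappa\asymp1/K$, and let each four consecutive kicks perform one Euler step of (4.5). Lemma 4.3 gives $\log A=O(K\log K)$, so the error per kick is $O(K^{-2}\log^2K)$. See Appendices B.5 and B.6 for both proofs.

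*Proof of Theorem 3.1.* Choose $u$ by Lemma 4.5, then $K,\mu,A,\lambda$ by Proposition 4.1, and then $\eta$ by Lemma 4.1, each with error below $\zeta/3$. No choice depends on $x_0$. The substitution $\tau=\tau_0+\pi Kt/t_1$ multiplies all parameters of (4.3) by $\pi K/t_1$ and gives the required network. □

#### 4.2.5 Interpretation of the Construction

The network pays for its small size with large, precisely tuned parameters. Some growth is unavoidable at fixed size. If $\omega$ and $C$ stayed bounded as $\zeta\to0$, a convergent subsequence would make every target trajectory part of an exact Kuramoto trajectory, and hence analytic in time.

### 4.3 Extension to General Periodic Coupling Functions

**Theorem 4.1 (Fixed size for general coupling).** *Let $\Gamma\in C^\infty(\mathbb T,\mathbb R)$ have a nonzero first Fourier coefficient. There are an integer $m_\Gamma$ and a point $h^0\in\mathbb T^{m_\Gamma}$, depending only on $\Gamma$, such that for all $n,F,t_1,\zeta$ as in Theorem 3.1 some network*

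$$\dot s_a=\omega_a+\sum_{b=1}^{n+m_\Gamma}C_{ab}\,\Gamma(s_b-s_a),$$

*started from $(x_0,h^0)$, satisfies (3.1) for every $x_0$. If $\Gamma$ is odd and $\Gamma'(0)\ne0$, one may take $m_\Gamma=3$ and $h^0=0$.*

*Proof Sketch.* Distribute the kick phases so that higher harmonics cancel, and operate the cluster at an inflection point of $\Gamma$. This needs only five lagged copies of hidden phases. See Appendix B.7.

### 4.4 Why One Hidden Oscillator Is Not Enough

With one hidden oscillator, the phase differences form an $n$-dimensional system. We show that each sink of a suitable target forces a separate connected component of its equilibrium set. That set is defined by quadratic equations, so the number of components is bounded in terms of $n$. Appendix B.8 proves Theorem 3.2 in this way.

## 5 Conclusion, Limitations, and Future Work

In every dimension, the least number of hidden oscillators that makes the Kuramoto model universal is two or three. We have not decided whether two suffice.

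The results concern expressivity over a finite horizon, and we report no experiments. The construction is highly sensitive to its parameters and hidden initial phases, so it is not a hardware design. Theorem 4.1 assumes a $C^\infty$ coupling, whereas the unbounded-size theorem of Anonymous (2026) assumes only $C^2$. The trade-off between network size and parameter precision remains open.

# Appendix

## A Notation

| Symbol | Meaning |
|---|---|
| $\psi,\nu,\chi$ | cluster phase and its two internal variables |
| $A,\mu,\lambda,\eta$ | amplitude, growth rate, coupling scale, cluster width |
| $K,\ \Delta=t_1/K$ | number of kicks, time per kick |
| $z=(v,p,r)$ | state of the control system (4.5) |
| $\langle k,a\rangle$ | bilinear pairing $\sum_b k_ba_b$ |
| $[X,Y]$ | $DY\,X-DX\,Y$ |

Phases are lifted to $\mathbb R$, and compared trajectories start from the same lift.

We use the usual error bound for one-step methods. Let $X(t,Z)$ be bounded, piecewise continuous in $t$ and uniformly Lipschitz in $Z$. Suppose that $\dot{\bar Z}=X(t,\bar Z)$, $Z_0=\bar Z(0)$ and

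$$Z_{m+1}=Z_m+\int_{m\epsilon}^{(m+1)\epsilon}X(t,Z_m)\,dt+e_m .$$

On a fixed horizon, the discrete Grönwall inequality gives

$$\max_m|Z_m-\bar Z(m\epsilon)|=O\Big(\epsilon+\sum_m|e_m|\Big). \tag{A.1}$$

## B Proofs

### B.1 Proof of Lemma 4.1

Use the coordinates

$$\psi=h_1,\qquad \nu=\nu_0+(h_2-h_1)/\eta,\qquad \chi=(h_3-h_1)/\eta .$$

The state $h=0$ is then the initial state of the CC model. On sets where $(\nu,\chi)$ is bounded, $\sin x=x+O(x^3)$ gives

$$h_1'=\nu+O(\eta^2),\qquad h_2'=\nu+\eta\big(2\mu\nu-(1+\mu^2)\chi\big)+O(\eta^2),\qquad h_3'=\nu+\eta(\nu-f)+O(\eta^2).$$

Also, $v_j'$ differs from the right side of (4.1) by $O(\eta)$. So in these coordinates the two vector fields differ by $O(\eta)$ on such sets.

The CC field is Lipschitz on such sets and grows at most linearly in $(\nu,\chi)$. Its solutions therefore have $(\nu,\chi)$ bounded on bounded time intervals, uniformly in $x_0$. Apply Grönwall's inequality until the two solutions first differ by $1$. The difference is $O(\eta)$ up to that time, so for small $\eta$ that time is never reached. □

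### B.2 Proof of Lemma 4.2

Put $\delta=|B|^{-1/2}$, $\Lambda=\kappa/\delta$ and $J^o=J\setminus(-\delta,\delta)$. We have $[-\pi/4,\pi/4]\subset J\subset[-3\pi/4,\pi/2]$. Uniformly in $\mu$, on $J$,

$$|\varphi'(s)|\asymp|s|,\qquad \frac1{\varphi'(s)}=-\frac1{(1+\mu^2)s}+O(1). \tag{B.1}$$

*Integration by parts.* Let $G(\theta,s,Z)$ be smooth with bounded derivatives and mean zero in $\theta$. Let $\widetilde G$ be its mean-zero primitive in $\theta$. Evaluate these functions at $(B\varphi(s),s,Z(s))$. For an interval $I\subset J^o$ and $a\in\{0,1\}$, the chain rule gives

$$\int_I\frac{G}{(\varphi')^a}=\frac1B\left[\frac{\widetilde G}{(\varphi')^{a+1}}\right]_{\partial I}-\frac1B\int_I\partial_s\frac{\widetilde G}{(\varphi')^{a+1}}-\frac\Lambda B\int_I\frac{D_Z\widetilde G\,\mathcal V}{(\varphi')^{a+1}}, \tag{B.2}$$

where $\partial_s$ is taken at fixed $(\theta,Z)$. For $a=1$, the three terms are $O(1)$, $O(1)$ and $O(\kappa)$. Hence

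$$\int_I G/\varphi'=O(1). \tag{B.3}$$

Now take $a=0$ and $G=\mathcal V$, and multiply (B.2) by $\Lambda$. Denote the sum of the first two resulting terms by $\mathcal B_I[Z]$. Since $\Lambda/|B|=\kappa\delta$, this functional is $O(\kappa)$, and it is $O(\kappa)$-Lipschitz in the path $Z$ for the uniform norm.

In the third term, split $D_Z\widetilde{\mathcal V}\,\mathcal V$ into its $\theta$-mean $g(s,Z)$ and a mean-zero part, and apply (B.3) to the latter. Since $\Lambda^2/|B|=\kappa^2$,

$$\int_IZ'=\mathcal B_I[Z]-\operatorname{sgn}(B)\,\kappa^2\int_I\frac{g(s,Z(s))}{\varphi'(s)}\,ds+O(\kappa^2). \tag{B.4}$$

The right side is $O(\rho)$ by (B.1). On $[-\delta,\delta]$, the solution moves by $O(\Lambda\delta)=O(\kappa)$. This proves $\sup_J|Z-Z_*|=O(\rho)$.

*Freezing the state.* Apply (B.4) to both components of $J^o$, and replace $Z$ by $Z_*$ on the right. The error is $O(\kappa\rho+\kappa^2\rho\log|B|)=O(\rho^2)$. For the constant path, integration by parts gives exactly

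$$\mathcal B_I[Z_*]=\Lambda\int_I\mathcal V(B\varphi(s),s,Z_*)\,ds .$$

By (B.1), $g(s,Z_*)/\varphi'(s)=c/s+O(1)$ for a bounded constant vector $c$. Since $\int_{J^o}ds/s=O(1)$, the two drift terms sum to $O(\kappa^2)$. Freezing $Z$ on $[-\delta,\delta]$ costs $O(\kappa\rho)$. Therefore

$$Z(\tau_0+\pi)=Z_*+\Lambda\int_J\mathcal V(B\varphi(s),s,Z_*)\,ds+O(\rho^2). \tag{B.5}$$

*Stationary phase.* The substitution $\varphi(s)=1-\xi^2/2$, with $\xi$ increasing, is a diffeomorphism $J\to[-\sqrt2,\sqrt2]$. It depends smoothly on $\mu$ and has $\xi'(0)=\sqrt{1+\mu^2}$. For a smooth amplitude $a(s)$, write $a\,ds=(b_0+\xi b_1(\xi))\,d\xi$, where $b_0=a(0)/\sqrt{1+\mu^2}$. The constant term gives a truncated Fresnel integral, and the other term can be integrated by parts. This yields

$$\int_Je^{imB\varphi}a\,ds=\sqrt{\frac{2\pi}{(1+\mu^2)|mB|}}\;e^{i(mB-\operatorname{sgn}(mB)\pi/4)}a(0)+O\Big(\frac{\|a\|_{C^2}}{|mB|}\Big).$$

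Take $a=\mathcal V_m(\cdot,Z_*)$, whose $C^2$ norms are $O(m^{-2})$, and sum over $m$ in (B.5). □

### B.3 Proof of Lemma 4.3

Take

$$\frac A{2\pi}=M^K+\sum_{l=0}^{K-1}d_lM^{l-1},\qquad d_l\in\{0,\dots,M-1\}.$$

Then $A$ lies in the stated interval. Multiply by $(-q)^k=(-1)^k(M+1)^kM^{-k}$. The leading term and all terms with $l>k$ become integers. The term $l=k$ becomes $(-1)^kd_k/M$ modulo $1$. So, once $d_0,\dots,d_{k-1}$ are fixed, the choice of $d_k$ moves $A(-q)^k$ through $M$ equally spaced points of $\mathbb T$. Choose the point nearest to $\theta_k$, successively for $k=0,\dots,K-1$. □

### B.4 Proof of Lemma 4.4

Let $\mathfrak g$ be the complex Lie algebra generated by $E_0,E_1,\bar E_0,\bar E_1$. It is the complexification of the real algebra in the lemma, so its real elements belong to that algebra.

For $k\in\mathbb Z^{n+2}$, let $\mathfrak g_k$ be the space of $a\in\mathbb C^{n+2}$ with $e^{i\langle k,z\rangle}a\in\mathfrak g$. Then $\mathfrak g_{-k}=\overline{\mathfrak g_k}$, and taking a bracket gives the rule

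$$a\in\mathfrak g_k,\ b\in\mathfrak g_l\quad\Longrightarrow\quad\langle l,a\rangle b-\langle k,b\rangle a\in\mathfrak g_{k+l}. \tag{B.6}$$

*Separating the oscillators.* Write $E_0=\sum_jjE_{0j}$. For $j\ne j'$, the fields $E_{0j}$ and $\bar E_{0j'}$ commute. Direct calculation gives

$$[E_0,\bar E_0]=4iH,\qquad H=\sum_jj^2(\partial_{v_j}+\partial_r),\qquad [H,E_{0j}]=-ij^2E_{0j}.$$

These eigenvalues are distinct, so each $E_{0j}$ lies in $\mathfrak g$. The same argument, with $\partial_p$ in place of $\partial_r$, separates the summands of $E_1$.

*One oscillator.* Fix $j$ and use the coordinates $(v_j,p,r)$. Put $k=k_j=(1,-1,0)$ and $l=l_j=(1,0,-1)$. The conjugates of the separated summands give

$$a_1=(1,0,1+i)\in\mathfrak g_k,\qquad b_1=(1,1-i,0)\in\mathfrak g_l .$$

Rule (B.6) now yields the following vectors.

| Inputs | Output | Consequence |
|---|---|---|
| $a_1\in\mathfrak g_k,\ \bar b_1\in\mathfrak g_{-l}$ | $(i-1)(1-i,1,1)$ | $c=(1-i,1,1)\in\mathfrak g_{k-l}$ |
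| $c\in\mathfrak g_{k-l},\ b_1\in\mathfrak g_l$ | $-i(3,2,1+i)$ | $a_2=(1,1,0)\in\mathfrak g_k$, after subtracting $a_1$ |
| $\bar c\in\mathfrak g_{l-k},\ a_1\in\mathfrak g_k$ | $i(3,1-i,2)$ | $b_2=(1,0,1)\in\mathfrak g_l$, after subtracting $b_1$ |
| $c\in\mathfrak g_{k-l},\ b_2\in\mathfrak g_l$ | $-(1,1,1+i)$ | $a_3=(1,1,1+i)\in\mathfrak g_k$ |
| $\bar c\in\mathfrak g_{l-k},\ a_2\in\mathfrak g_k$ | $-(1,1-i,1)$ | $b_3=(1,1-i,1)\in\mathfrak g_l$ |

Both $a_1,a_2,a_3$ and $b_1,b_2,b_3$ are bases of $\mathbb C^3$. Hence $\mathfrak g_{\pm k_j}$ and $\mathfrak g_{\pm l_j}$ contain $\partial_{v_j},\partial_p,\partial_r$.

*All directions.* The frequency $k_*=k_j-l_j$ does not depend on $j$. Applying (B.6) to $\partial_{v_j}\in\mathfrak g_{k_j}\cap\mathfrak g_{-l_j}$ shows that $\partial_{v_j}\in\mathfrak g_{\pm k_*}$ for every $j$.

Let $j'\ne j$. The inputs $\partial_r\in\mathfrak g_{l_j}$ and $\partial_{v_{j'}}\in\mathfrak g_{k_*}$ give $\partial_{v_{j'}}\in\mathfrak g_{k_j}$. The inputs $\partial_p\in\mathfrak g_{k_j}$ and $\partial_{v_{j'}}\in\mathfrak g_{-k_*}$ give $\partial_{v_{j'}}\in\mathfrak g_{l_j}$. Thus $\pm k_j$ and $\pm l_j$ are *full*, meaning that their spaces equal $\mathbb C^{n+2}$.

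*All frequencies.* A sum of two distinct full frequencies $k,l$ is full. Indeed, (B.6) with $b=a$ gives $\langle l-k,a\rangle a\in\mathfrak g_{k+l}$, and the vectors with $\langle l-k,a\rangle\ne0$ span $\mathbb C^{n+2}$.

In particular, $0$ and $\pm2k_j=\pm\big((k_j+l_j)+(k_j-l_j)\big)$ are full. Adding one $\pm k_j$ at a time shows that $\sum_jm_jk_j$ is full for every $m\in\mathbb Z^n$. These are the frequencies of the fields in the lemma. □

### B.5 Proof of Lemma 4.5

Call a flow on $[0,T]\times\mathbb R^{n+2}$ *trackable* if it is a uniform limit of flows of the equation in (4.5) with piecewise constant controls. Let $\mathcal A$ be the set of smooth periodic fields all of whose real multiples have trackable flows for every $T$. It contains the real and imaginary parts of $E_0$ and $E_1$.

Uniform limits of trackable flows are trackable. So are finite concatenations of flows of elements of $\mathcal A$, because those flows are Lipschitz in the initial state.

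Let $X,Y\in\mathcal A$, and divide time into steps of length $\epsilon$.

- Running $2X$ and $2Y$ for time $\epsilon/2$ each sends $z$ to $z+\epsilon(X+Y)(z)+O(\epsilon^2)$.
- Running $4\epsilon^{-1/2}$ times $X,Y,-X,-Y$ for time $\epsilon/4$ each sends $z$ to $z+\epsilon[X,Y](z)+O(\epsilon^{3/2})$.

In both cases the motion within a step is $O(\epsilon^{1/2})$. By (A.1), the flows of $X+Y$ and $[X,Y]$ are trackable. The same holds for their multiples, so $\mathcal A$ is a Lie algebra. It therefore contains the fields of Lemma 4.4.

Approximate $F$ uniformly by a field $P(t,x)$ that is piecewise constant in $t$ and a trigonometric polynomial in $x$. Since $F$ is Lipschitz, Grönwall's inequality makes the trajectories of $P$ uniformly close to those of $F$. The flow of

$$\sum_jP_j(t,v_1-p,\dots,v_n-p)\,\partial_{v_j}$$

is trackable. From $(x_0,0,0)$ it keeps $p=r=0$, and its visible part solves $\dot v=P(t,v)$. □

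### B.6 Proof of Proposition 4.1

Constants in this proof depend only on $n$, $t_1$ and $u$.

*Slow coordinates.* Let $\sigma(\tau)=e^{\mu\tau}\sin\tau$. Both $\varphi$ and $\sigma$ solve $\xi''-2\mu\xi'+(1+\mu^2)\xi=0$, and $\varphi\sigma'-\varphi'\sigma=e^{2\mu\tau}$. Define $(p,r,y)$ by

$$\chi=\Big(A+\frac{p-r}2\Big)\varphi+y\sigma,\qquad \nu=\Big(A+\frac{p-r}2\Big)\varphi'+y\sigma',\qquad \psi=\chi+\frac{p+r}2 .$$

Initially $p=r=y=0$. Substitution in (4.2) gives

$$p'=(1-e^{-2\mu\tau}\sigma')f,\qquad r'=(1+e^{-2\mu\tau}\sigma')f,\qquad y'=e^{-2\mu\tau}\varphi'f .$$

Put $Z=(v,p,r,y)$ and $w=\psi-A\varphi=\frac{p+r}2+\frac{p-r}2\varphi+y\sigma$. The CC model is exactly

$$Z'=\lambda\operatorname{Im}\big(e^{iA\varphi(\tau)}V(\tau,Z)\big), \tag{B.7}$$

where

$$V=\sum_jj\,e^{i(w-v_j)}\Big[\Big(1+\frac{i\chi}A\Big)\partial_{v_j}+(1-e^{-2\mu\tau}\sigma')\partial_p+(1+e^{-2\mu\tau}\sigma')\partial_r+e^{-2\mu\tau}\varphi'\partial_y\Big].$$

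*Parameters.* Fix $R>2\sup_t\max_a|u_a(t)|$, and set

$$\Delta=t_1/K,\qquad q=1+K^{-2},\qquad \mu=\pi^{-1}\log q,\qquad \lambda=2R\Delta\sqrt{A/2\pi}.$$

Take $A$ from Lemma 4.3 with $M=K^2$, for phases $\theta_k$ chosen below. On $[\tau_0,\tau_0+K\pi]$ we have $e^{\pm\mu\tau}=1+O(1/K)$.

Choose $\varrho$ bounding $|(\bar p,\bar r)|$ for all $x_0$ and $t$. Let $\Xi(p,r,y)$ be a smooth compactly supported function equal to $1$ on the ball of radius $\varrho+1$. For now, replace $V$ by $\Xi V$ in (B.7). Each derivative of $\Xi V$ is bounded independently of $K$.

At $\tau=k\pi$ we have $\varphi=\sigma'=(-q)^k$ and $\varphi'=\sigma=0$. Hence, with $a=k\bmod2$,

$$\Xi V(k\pi,Z)=\Xi E_a(z)+O(1/K), \tag{B.8}$$

where $E_a$ has zero $y$-component.

*One window.* The window $k\pi+J$ corresponds to $t\in[k\Delta,(k+1)\Delta]$. On it, $A\varphi(k\pi+s)=B_k\varphi(s)$ with $B_k=A(-q)^k$. Apply Lemma 4.2 with

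$$\kappa=\lambda|B_k|^{-1/2}=2R\Delta(2\pi)^{-1/2}q^{-k/2}.$$

Since $\log|B_k|=O(K\log K)$, we have $\rho=O(K^{-1}\log K)$. Also $|B_k|^{-1/2}=O(1/K)$, and $B_k=\theta_k+O(K^{-2})$ modulo $2\pi$.

The motion within the window is therefore $O(K^{-1}\log K)$. By (B.8), the net increment is

$$2R\Delta\,\Xi\operatorname{Im}\big(e^{i\beta_k}E_a\big)+O(K^{-2}\log^2K),\qquad \beta_k=\theta_k-(-1)^k\pi/4, \tag{B.9}$$

evaluated at the state at the start of the window.

*Four windows.* Every complex number of modulus at most $2$ is a sum of two unit complex numbers. Choose the $\theta_k$ so that

$$e^{i\beta_{4m+a}}+e^{i\beta_{4m+2+a}}=2u_a(4m\Delta)/R,\qquad a=0,1,\quad 0\le m<K/4 .$$

These choices do not depend on $A$ or $x_0$. The four starting states in a block differ by $O(1/K)$, so the increment over block $m$ is

$$4\Delta\,\Xi\operatorname{Im}\big(u_0(4m\Delta)E_0+u_1(4m\Delta)E_1\big)+O(K^{-2}\log^2K).$$

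This is an Euler step for $\dot Z=\Xi\operatorname{Im}(u_0E_0+u_1E_1)$, whose solution from $(x_0,0,0,0)$ is $(\bar z,0)$. Only boundedly many blocks meet a discontinuity of $u$, and each contributes a further error $O(1/K)$.

By (A.1) and the bound within windows, $Z$ stays within $O(K^{-1}\log^2K)$ of $(\bar z,0)$, uniformly in $x_0$. For large $K$ it never leaves the region where $\Xi=1$. It thus solves the original equation (B.7). □

### B.7 Proof of Theorem 4.1

Adding a constant to $\Gamma$, or multiplying it by a nonzero constant, only changes the network parameters. So assume that $\Gamma$ has mean zero and first harmonic $\sin(x+\alpha)$.

*A generalized CC model.* Keep (4.2), but replace the feedback and the visible equation by

$$f=-\lambda\sum_jj\,\Gamma(v_j-\psi),\qquad v_j'=\lambda j\big[\Gamma(\psi-2\alpha-v_j)+A^{-1}\chi\,\Gamma'(\psi-2\alpha-v_j)\big].$$

In the coordinates of Appendix B.6, this reads $Z'=\lambda\mathcal V(A\varphi,\tau,Z)$. Here $\mathcal V$ has mean zero in its first argument $\theta$, and its first harmonic is $\operatorname{Im}(e^{i(\theta-\alpha)}V)$.

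Use the same parameters and cutoff as before. At $\tau=k\pi$, the function $\Xi\mathcal V$ is within $O(1/K)$, in $C^2$ with respect to $\theta$, of a function determined by the parity $a$ of $k$. Lemma 4.2 therefore replaces (B.9) by

$$2R\Delta\,\Xi\,\mathcal K_a(\theta_k,z)+O(K^{-2}\log^2K).$$

The function $\mathcal K_a$ is smooth, independent of $K$, and has zero $y$-component. It has mean zero in $\theta$ and first harmonic $\operatorname{Im}(e^{i(\theta-\alpha_a)}E_a)$, where $\alpha_a=\alpha+(-1)^a\pi/4$.

Take $K=2L^2$, and form $L$ blocks of $2L$ windows. In each block, choose the $L$ phases of parity $a$ to be the quantiles of orders $1/L,\dots,L/L$ of the probability density

$$\frac1{2\pi}\Big(1+\frac2R\operatorname{Re}\big(\bar u_ae^{i(\theta-\alpha_a)}\big)\Big),\qquad 0\le\theta\le2\pi,$$

with $u_a$ evaluated at the start of the block. The integral of $\mathcal K_a$ against this density is $R^{-1}\operatorname{Im}(u_aE_a)$. The average over the quantiles differs from it by $O(1/L)$, because $\mathcal K_a$ has bounded variation in $\theta$.

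The state moves by $O(1/L)$ within a block. Each block is therefore an Euler step of length $t_1/L$ with error $O(L^{-2})$. As in Appendix B.6, the visible trajectory converges uniformly to $\bar v$.

*Realization with lags.* Let $\beta$ maximize $|\Gamma'|$. Then $\Gamma'(\beta)\ne0$ and $\Gamma''(\beta)=0$, so

$$S(x):=\frac{\Gamma(x+\beta)-\Gamma(\beta)}{\Gamma'(\beta)}=x+O(x^3).$$

Make three replacements in (4.3):

- Replace each $\sin(h_b-h_a)$ by $S(h_b-h_a)$.
- Replace $\sin(v_j-h_3)$ by $\Gamma(v_j-h_3)$.
- Replace $\sin(h_b-v_j)$ by $\Gamma(h_b-2\alpha-v_j)$.

The proof of Lemma 4.1 applies unchanged and gives the generalized CC model as $\eta\to0$. Together with Lemma 4.5, we obtain a network with error below $\zeta/2$. Its only lagged source phases are

$$h_1+\beta,\quad h_2+\beta,\quad h_3+\beta,\quad h_1-2\alpha,\quad h_3-2\alpha .$$

If $\Gamma$ is odd and $\Gamma'(0)\ne0$, we can take $\alpha=\beta=0$, and the proof is complete.

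*Removing the lags.* We use the chain construction of Anonymous (2026, Lemma B.5). Choose a nondegenerate closed interval $D$, a sign $\varsigma$ and $c>0$ such that $\varsigma\Gamma'(-d)\ge c$ on a neighborhood of $D$. Given $d\in D$ and a source phase $s$ with $|\dot s|\le U$, add an oscillator

$$\dot\xi=\varsigma\epsilon^{-1}\big(\Gamma(s-\xi)-\Gamma(-d)\big),\qquad \xi(0)=s(0)+d .$$

For small $\epsilon$, the interval $|\xi-s-d|\le U\epsilon/c$ is invariant by the mean value theorem. Consequently $|\dot\xi|\le U\|\Gamma'\|_\infty/c$, independently of $\epsilon$, and such oscillators can be chained.

Choose $L_\Gamma$ with $L_\Gamma|D|\ge2\pi$. Every lag is, modulo $2\pi$, a sum of $L_\Gamma$ elements of $D$. The speeds of $h_1,h_2,h_3$ are bounded independently of $\epsilon$, since $\Gamma$ is bounded. Five chains therefore reproduce the five lagged phases within $O(\epsilon)$.

By Grönwall's inequality, the added visible error is below $\zeta/2$ for small $\epsilon$. We may take $m_\Gamma=3+5L_\Gamma$. All hidden initial phases depend only on $\Gamma$. □

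### B.8 Proof of Theorem 3.2

We use Milnor's theorem (Milnor, 1964): a subset of $\mathbb R^d$ defined by polynomial equations of degree at most $k$ has at most $k(2k-1)^{d-1}$ connected components. Components of real algebraic sets are path-connected.

*The target.* Put $Q=9^n$, $\ell=\pi/(2Q)$ and

$$g(s)=-(2+\sin s)\sin(Qs),\qquad F(x)=(g(x_1),\dots,g(x_n)).$$

The scalar flow of $g$ has sinks $s_b=2\pi b/Q$, $0\le b<Q$, with basins of radius $2\ell$. The intervals $I_b=[s_b-\ell,s_b+\ell]$ are separated on $\mathbb T$ by gaps of length $2\ell$. Call their endpoints *markers*. The function $g$ does not vanish at any marker.

Let $d(s)\in C[0,1]$ be the displacement $t\mapsto x(t)-s$ of the scalar trajectory from $s$. Suppose $d(s)=d(m)$ for a marker $m$. Then $g(s+\cdot)=g(m+\cdot)$ on an interval, and hence everywhere by analyticity. The minimal period of $g$ is $2\pi$, so $s\equiv m$. Moreover, $d(m)$ is not linear in $t$, since $g$ is not constant on any interval.

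By compactness, we can choose $0<\zeta<\ell/16$ such that, for every marker $m$:

1. $\|d(s)-d(m)\|_\infty\le3\zeta$ implies that $s$ is within $\ell/2$ of $m$ modulo $2\pi$.
2. $d(m)$ is at distance more than $\zeta$ from every function $t\mapsto ct$.

Choose $T>0$ so that scalar trajectories starting within $3\ell/2$ of a sink are within $\ell/16$ of it for all $t\ge T$. Set $t_1=2T+1$.

*The reduced system.* Suppose that a network satisfies (3.1) for all $x_0$. Adding an uncoupled oscillator if necessary, assume that it has exactly one hidden phase $h$. The differences

$$y=(v_2-v_1,\dots,v_n-v_1),\qquad \phi=h-v_1$$

obey an autonomous periodic equation, with flow $\Theta_t$ on $\mathbb R^n$. When $n=1$, the variable $y$ is absent. The displacement of $v_1$ over a unit time interval depends only on the value of $(y,\phi)$ modulo $2\pi$ at its start.

Parametrize $x_0\in\mathbb R^n$ by its first coordinate $s$ and its differences $y$. Lifting $\mathcal I$, the reduced initial state is $\iota(s,y)=(y,G(s,y))$ with $G$ continuous. For a marker $m$, define the *wall*

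$$W_m=\{\iota(m,y):y\in\mathbb R^{n-1}\}.$$

From a point of $W_m$, the displacement of $v_1$ is within $\zeta$ of $d(m)$. By condition 2, no wall contains an equilibrium of $\Theta$, since $\dot v_1$ is constant at an equilibrium.

From $\Theta_t\iota(s,y)$, with $0\le t\le2T$, the displacement is within $2\zeta$ of $d(x_1(t))$. Condition 1 thus gives

$$\Theta_t\iota(s,y)\in W_m+2\pi\mathbb Z^n\quad\Longrightarrow\quad\operatorname{dist}_{\mathbb T}(x_1(t),m)<\ell/2\qquad(0\le t\le2T). \tag{B.10}$$

*A trapping region for each sink.* Fix $b$, and let $m^\pm=s_b\pm\ell$. By (B.10), the graphs $W_{m^-}$ and $W_{m^+}$ are disjoint. Let $S_b$ be the open region between them. By the intermediate value theorem,

$$\overline{S_b}\subset\{\iota(s,y):s\in I_b,\ y\in\mathbb R^{n-1}\}. \tag{B.11}$$

The point $\iota(s_b,0)$ lies in $S_b$. Otherwise one of the values $G(m^\pm,0)$ would be attained by $G(\cdot,0)$ on the opposite half of $I_b$, contrary to (B.10).

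Let $U=S_b\cap\{|y|_\infty<\ell/2\}$. This bounded open set is homeomorphic to an open cube. By (B.11), each point of $\overline U$ comes from an $x_0$ whose coordinates are all within $3\ell/2$ of $s_b$.

For $t\in[T,2T]$, all target coordinates are then within $\ell/16$ of $s_b$. Hence $|y(t)|_\infty<\ell/4$, and by (B.10) the reduced state is on neither wall. The trajectory of $\iota(s_b,0)$ also avoids both walls during $[0,T]$, because its target is stationary. The connected set

$$\bigcup_{T\le t\le2T}\Theta_t(\overline U)\ \cup\ \{\Theta_t\iota(s_b,0):0\le t\le T\}$$

thus avoids the walls and meets $S_b$, so it lies in $S_b$. We conclude that $\Theta_t(\overline U)\subset U$ for $t\in[T,2T]$. By composition, this holds for all $t\ge T$.

*An equilibrium in each region.* It follows that no $\Theta_t$ with $t>0$ fixes a point of $\partial U$. The Brouwer degree $\deg(\mathrm{id}-\Theta_t,U,0)$ is therefore independent of $t>0$. Since $U$ is contractible, $\Theta_T$ is homotopic to a constant through maps $\overline U\to U$, so this degree is $1$.

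Hence $\Theta_{1/k}$ has a fixed point in $U$ for every $k\ge1$. A limit point of these fixed points is an equilibrium $\xi_b\in\overline U$. Being fixed by $\Theta_T$, it lies in $U\subset S_b$.

*Counting components.* In the sines and cosines of the $n$ phase differences, the equilibrium set on $\mathbb T^n$ is defined by equations of degree at most $2$ in $\mathbb R^{2n}$. It has at most $2\cdot3^{2n-1}<Q$ components. So for some $b\ne b'$, a path of equilibria joins $\xi_b$ to $\xi_{b'}$ modulo $2\pi$.

Lift this path from $\xi_b$. It cannot meet a wall, so it stays in $S_b$. Therefore $S_b$ meets a translate of $S_{b'}$ by an element of $2\pi\mathbb Z^n$.

On the $\phi$-line through a common point, these regions give two overlapping open intervals. An endpoint of one lies in the closure of the other. By (B.11) and (B.10) at $t=0$, an endpoint of one of $I_b,I_{b'}$ is within $\ell/2$ of the other interval. These intervals are at least $2\ell$ apart, which is a contradiction. □
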